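# A harmonic-mean law for worst-class error, and when throwing away data helps

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling the majority class can improve the worst-class error of max-margin classifiers on separable data. Those classifiers do not target worst-class error, so one might expect a learner that does to profit from every example. We study such a learner, which minimizes worst-class training error over mixtures from a VC class, on overlapping class-conditional distributions. We assume that the class contains near-optimal classifiers able to trade one error for the other, and that its dimension is large, yet small compared to the minority sample size $m$.

Our main theorem expresses both class errors, at any imbalance, through the training and test curves on *balanced* data, read at a weighted harmonic mean of the two sample sizes. The remainder is of lower order than the standard excess-risk bound. When that bound is nearly tight and the learning curve decays no faster than $1/m$, balancing the classes strictly reduces the asymptotic excess worst-class error. For halfspaces on Gaussian classes with a common covariance, in dimensions between $m^{1/4+\alpha}$ and $m^{1-\alpha}$, the reduction is by the factor $5/\sqrt[3]{4}\approx 3.15$ under extreme imbalance. Further examples show that the factor can be unbounded, and that the condition on the learning curve cannot be dropped.

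## 1. Introduction

Take two overlapping Gaussian classes with a common covariance, a huge sample from one and a modest sample from the other. We care about worst-class error, so we pick the halfspace with the smallest worst-class error on the training set. This learner optimizes the right objective and normalizes each class by its size. Now delete majority examples at random until the two samples match, and train again. Over a wide range of high dimensions, the distance to the best achievable worst-class error shrinks by a factor of about $3.15$ (Theorem 3). This factor depends neither on the covariance nor on the separation of the classes.

Arjovsky et al. (2022) proved that throwing away data can help a hard-margin SVM. Their explanation concerns separable training data in one dimension: the larger sample reaches further into its tail and displaces the threshold. They recommend balancing the two samples, and single out non-separable data as a problem for future theory. A basic question remains. Is the phenomenon a defect of max-margin training, or a general feature of learning from unequal samples? Generalization bounds cannot tell, since they only improve with more data.

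**Contribution** We answer this question for the learner that directly minimizes worst-class training error (Section 2). We need no symmetry, tail condition or linear model. We do need overlapping classes, a hypothesis class that comes close to the optimal classifier, and a dimension that grows with the sample (Assumption 1). A Gaussian comparison (Section 3) then yields the law

$$
\text{test error on class } y\;\approx\;\mathrm{train}(h)+\frac{h}{n_y}\,\big(\mathrm{test}(h)-\mathrm{train}(h)\big).
$$

Here $n_y$ is the size of class $y$, and $h$ is a weighted harmonic mean of the two sizes. The curves $\mathrm{train}$ and $\mathrm{test}$ are those of the same learner on balanced data (Theorem 1). In words, the learner equalizes the two training errors, while the overfitting is shared in inverse proportion to sample size. Extra majority data reduces the overfitting somewhat, but moves what remains onto the minority. Theorem 2 determines which effect wins:

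> *Under Assumption 1, if the learning curve dominates the remainder in the law and decays no faster than one over the sample size, then the learner has asymptotically lower worst-class error on a balanced subsample than on all of the data.*

We compute the exact effect in three examples (Section 5), discuss earlier work (Section 6) and state the limits of the analysis (Section 7). Proofs are in the appendices.

## 2. Learning setup

Let $D^+$ and $D^-$ be the class-conditional distributions on a measurable space. A classifier is a measurable function $f$ with values in $[0,1]$, giving the probability of predicting $+1$. Its errors are

$$
\mathrm{err}_+(f)=\int(1-f)\,dD^+,\qquad \mathrm{err}_-(f)=\int f\,dD^-,\qquad \mathrm{wce}(f)=\max_y \mathrm{err}_y(f).
$$

We observe $n_y$ independent examples from each class $y$. Hats denote the same quantities on the training set.

By the Neyman–Pearson lemma, the smallest worst-class error $v^*$ is attained by a classifier $f^*$ with two equal errors. This classifier minimizes the weighted error $R=q_+\mathrm{err}_++q_-\mathrm{err}_-$ for some $q_+=q$ and $q_-=1-q$. We assume $0<q<1$. Define

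$$
\mathcal E(f)=R(f)-v^*,\qquad B(f)=\mathrm{err}_+(f)-\mathrm{err}_-(f),\qquad \|u\|=\int|u|\,d(D^++D^-).
$$

Throughout, $C$, $\Lambda$ and $\zeta_0$ are positive constants depending only on a lower bound for $\min(q_+,q_-)$. The value of $C$ may change between occurrences.

### 2.1. Training algorithm

Let $\mathcal H$ be a class of $\{0,1\}$-valued classifiers of VC dimension $d\ge1$, satisfying the usual measurability conditions. Let $\mathcal F$ be the set of finite mixtures of its members, and put $v_{\mathcal H}=\inf_{\mathcal F}\mathrm{wce}$. The learner returns

$$
\hat f\in\arg\min_{f\in\mathcal F}\widehat{\mathrm{wce}}(f). \tag{1}
$$

This is group DRO (Sagawa et al., 2019) with the zero-one loss and the classes as groups. Mixtures are customary for this objective (Diana et al., 2021). Ties may be broken arbitrarily, and our results also hold for any $\hat f$ within $\zeta\epsilon$ of the minimum, for the parameters introduced next.

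**Assumption 1.** Let $m\ge3$ and $k=d\log m$. The numbers $0<\epsilon\le1$ and $0<\zeta\le\zeta_0$ satisfy:

- **(A1)** $\|g-f^*\|\le \frac{\epsilon m}{k}\,(\epsilon+\mathcal E(g))$ for every $g\in\mathcal H$.
- **(A2)** Some $f_1,f_2\in\mathcal F$ have $\mathcal E(f_1),\mathcal E(f_2)\le\epsilon$, $\;B(f_1)\ge\epsilon/\zeta$ and $B(f_2)\le-\epsilon/\zeta$.
- **(A3)** $\zeta^3\epsilon\ge k/m$ and $\zeta\epsilon\ge\sqrt{\log m/m}$.

Condition (A1) makes $\epsilon$ the standard excess-risk bound for $m$ examples (Tsybakov, 2004; Massart & Nédélec, 2006). It always holds with $\epsilon=\sqrt{2k/m}$, and with smaller $\epsilon$ under a margin condition.

Condition (A2) says that $\mathcal F$ comes close to the optimal classifier and can move its threshold cheaply. This forces the classes to overlap.

Condition (A3) places $\epsilon$ above both $k/m$ and the sampling noise of a single error rate. For $\epsilon=\sqrt{2k/m}$, it holds with $\zeta\to0$ whenever $1\ll d\ll m/\log m$.

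### 2.2. Comparing full-data and subsampling solutions

Suppose that we have $n$ positive (majority) examples and $m\le n$ negative (minority) examples. We write $\hat f_{\rm all}$ for the solution of (1) on all of them. We write $\hat f_{\rm sub}$ for the solution after keeping $m$ majority examples at random.

For $j>0$, train (1) on $\lceil j\rceil$ examples per class and define the balanced curves

$$
\mathrm{train}(j)=\mathbb E\,\widehat{\mathrm{wce}}(\hat f),\qquad \mathrm{test}(j)=\mathbb E\,\mathrm{wce}(\hat f),
$$
$$
\mathrm{gap}(j)=\mathrm{test}(j)-\mathrm{train}(j),\qquad e(j)=\mathrm{test}(j)-v_{\mathcal H}.
$$

Thus $e(m)$ is the expected excess error of $\hat f_{\rm sub}$. For general sample sizes, define $h$ by

$$
\frac1h=\frac{q_+}{n_+}+\frac{q_-}{n_-}.
$$

## 3. Some Gaussian comparison theory

Split the weighted distributions into a common part and two remainders:

$$
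\nu=\min(q_+D^+,\,q_-D^-),\qquad \rho_y=q_yD^y-\nu .
$$

Since $f^*=1$ almost everywhere for $\rho_+$ and $f^*=0$ almost everywhere for $\rho_-$, we have

$$
\mathcal E(f)=\int|f-f^*|\,d(\rho_++\rho_-). \tag{2}
$$

So a good classifier departs from $f^*$ mostly where the two weighted distributions agree. There, the two samples produce the same kind of noise, at different amplitudes.

To make this precise, let $W$ be the centered Gaussian process with $\mathbb E\,W(u)W(u')=\int uu'\,d\nu$. We take a separable version on $\mathcal H$ and extend it linearly to mixtures. We use the following standard results.

**Fact 1 (VC classes).**

(a) There are $\mathcal H_0\subseteq\mathcal H$ with $\log|\mathcal H_0|\le Ck$ and a map $\pi:\mathcal H\to\mathcal H_0$ with $\|g-\pi g\|\le1/m$ (Haussler, 1995).

(b) Let $\hat D$ be the empirical measure of at least $m/2$ independent draws from $D$. With probability at least $1-1/m$, all sets $A=\{g=1,g'=0\}$ with $g,g'\in\mathcal H$ satisfy $|\hat D(A)-D(A)|\le C\sqrt{D(A)k/m}+Ck/m$ (Boucheron et al., 2005, Theorem 5.1).

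(c) We have $\mathbb E\sup_{g}|W(g)|\le C\sqrt d$ and $\mathbb E\sup_{\|g-g'\|\le1/m}|W(g)-W(g')|\le C\sqrt{k/m}$ (Dudley, 1967, with Haussler's entropy bound).

**Fact 2 (Gaussian suprema; Boucheron et al., 2013).**

(a) If one centered Gaussian process has smaller increment variances than another, then it has a smaller expected supremum.

(b) Let $T_1,\dots,T_J$ be suprema of Gaussian processes with arbitrary means and variances at most $\sigma^2$. Then $\mathbb E\max_iT_i\le\max_i\mathbb ET_i+\sigma\sqrt{2\log J}$.

Write $u_f=f-f^*$, and define the noise of class $y$ by $N_y(f)=y\int u_f\,d(\hat D^y-D^y)$. For a set $S\subseteq\mathcal F$, amplitudes $a=(a_+,a_-)$ and $s\ge0$, put

$$
\Psi_S(a)=\sup_{f\in S}\Big[\sum_y a_yq_yN_y(f)-\mathcal E(f)\Big],\qquad
G_S(s)=\mathbb E\sup_{f\in S}\big[sW(u_f)-\mathcal E(f)\big].
$$

We drop the subscript when $S$ is the set

$$
\mathcal M=\{f\in\mathcal F: B(f)=0,\ \mathcal E(f)\le\Lambda\epsilon\},
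$$

where $\Lambda\ge1$ is fixed in the proof of Lemma 2. The function $G$ is convex. It is also nondecreasing, because $G(s)\ge G(0)$. Let $\Gamma(s)=sG'(s)$, where $G'$ is the right derivative.

**Lemma 1.** Let Assumption 1 hold, let $n_\pm\ge m/2$ and fix $a\in[0,2]^2$. Let $S$ be $\mathcal M$ or a nonempty subset of $\mathcal M\cap\mathcal H$. With probability at least $1-C/m$,

$$
|\Psi_S(a)-G_S(s(a))|\le C\zeta\epsilon,\qquad\text{where } s(a)^2=\sum_y \frac{a_y^2q_y}{n_y}.
$$

Moreover, $|G(s)|+\Gamma(s)\le C\epsilon$ for $s\le4/\sqrt m$.

The two amplitudes enter only through the single number $s(a)$. Varying them one at a time reveals how much each class is overfitted.

**Proposition 1.** Let Assumption 1 hold, let $n_\pm\ge m/2$, and put $s=h^{-1/2}$ and $\delta=\sqrt\zeta$. With probability at least $1-C/m$, both classes satisfy

$$
\big|\widehat{\mathrm{err}}_y(\hat f)-(v^*-G(s))\big|\le C\zeta\epsilon,
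$$
$$
\frac h{n_y}\Gamma((1-\delta)s)-C\delta\epsilon\;\le\;\mathrm{err}_y(\hat f)-\widehat{\mathrm{err}}_y(\hat f)\;\le\;\frac h{n_y}\Gamma((1+\delta)s)+C\delta\epsilon .
$$

In addition, $|v_{\mathcal H}-(v^*-G(0))|\le C\zeta\epsilon$.

## 4. Results for general hypothesis classes

The function $G$ does not depend on the sample sizes. We can therefore eliminate it and describe imbalanced learning through balanced learning alone.

**Theorem 1 (Harmonic-mean law).** Let Assumption 1 hold, let $n_+,n_-\ge m$, and put $\delta=\sqrt\zeta$. With probability at least $1-C/m$, both classes satisfy

$$
\mathrm{err}_y(\hat f)\ge\mathrm{train}(h)+\frac h{n_y}\,\mathrm{gap}\big((1+5\delta)h\big)-C\delta\epsilon,
$$
$$
\mathrm{err}_y(\hat f)\le\mathrm{train}(h)+\frac h{n_y}\,\mathrm{gap}\big((1-5\delta)h\big)+C\delta\epsilon .
$$

The factors $1\pm5\delta$ allow for learning curves that drop abruptly, as in Example 3. The theorem is uniform in the imbalance, and does not assume that the two classes resemble each other.

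Leaving the remainders aside, the excess error of $\hat f_{\rm all}$ on the minority is

$$
\frac hm\,e(h)+\Big(\frac hm-1\Big)\big(v_{\mathcal H}-\mathrm{train}(h)\big).
$$

The second term is nonnegative, because training error is optimistic. The first is at least $e(m)$, unless the learning curve falls faster than $1/j$ between $m$ and $h$. The next theorem makes this comparison rigorous and quantifies the second term.

**Theorem 2 (Throwing away data).** Consider a sequence of problems indexed by $m\to\infty$, each satisfying Assumption 1. The distributions and the hypothesis class may depend on $m$. Let $q_+\to q\in(0,1)$ and $m/n\to\beta\in[0,1]$. Suppose that

1. $\sqrt\zeta\,\epsilon=o(e(m))$, and
2. for some $\gamma\in(\tfrac12,1]$, we have $\liminf e(tm)/e(m)\ge t^{-\gamma}$ for every fixed $t>1$.

Then, with $r=1/(1-q(1-\beta))$,

$$
\liminf_{m\to\infty}\frac{\mathbb E\,\mathrm{wce}(\hat f_{\rm all})-v_{\mathcal H}}{\mathbb E\,\mathrm{wce}(\hat f_{\rm sub})-v_{\mathcal H}}
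\;\ge\;\kappa_\gamma(r):=\frac{2\gamma r-1}{(2\gamma-1)\,r^\gamma}\;\ge\;1+q(1-\beta).
$$

Furthermore, the lower limit is at least $1$ if $\hat f_{\rm all}$ is replaced by the solution on a random subsample of any deterministic sizes $n_+\in[m/2,n]$ and $n_-\in[m/2,m]$.

The first hypothesis asks that the bound $\epsilon$ be nearly tight. When $\zeta$ is a negative power of $m$, tightness up to logarithms is enough. The second is a one-sided form of regular variation. Its index $\gamma$ plays the part that the tail type plays for the SVM: the slower the learning curve, the larger the guaranteed gain.

The last statement shows that *equal* sizes are the best choice in this range. This holds even when $q\ne1/2$, that is, when the optimal classifier weights the two classes unequally.

## 5. Results for specific distributions

In this section $d$ is the ambient dimension or the number of cells, and is proportional to the VC dimension. Constants may depend on the fixed parameters $\Delta$ and $\alpha$, and $m$ is sufficiently large. In all three examples $q=1/2$ and $v_{\mathcal H}=v^*$, so $r=2/(1+\beta)$.

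**Example 1: Gaussian.** Here the balanced learning curve has index $\gamma=2/3$.

**Theorem 3.** Fix $\Delta,\alpha>0$. Let $D^\pm=\mathcal N(\pm\mu,\Sigma)$ on $\mathbb R^d$, with $\mu^\top\Sigma^{-1}\mu=\Delta^2$ and $m^{1/4+\alpha}\le d\le m^{1-\alpha}$. Let $\mathcal H$ be the class of all halfspaces. There is $K=K(d,\Delta)$ of order $d^{2/3}$ such that, for any $n_\pm\ge m$, with probability at least $1-C/m$,

$$
\mathrm{err}_y(\hat f)=v^*+Kh^{-2/3}\Big(\frac{4h}{n_y}-3\Big)+o\big((d/m)^{2/3}\big)\qquad\text{for both } y .
$$

The same holds when $\hat f$ minimizes $\widehat{\mathrm{wce}}$ over single halfspaces. Consequently, if $m/n\to\beta$, then

$$
\frac{\mathrm{wce}(\hat f_{\rm all})-v^*}{\mathrm{wce}(\hat f_{\rm sub})-v^*}\longrightarrow\frac{4r-3}{r^{2/3}}
$$

in probability, and the ratio of the expectations has the same limit.

This limit equals $\kappa_{2/3}(r)$, so the constant of Theorem 2 is attained. It increases with the imbalance, from $1$ at $\beta=1$ to $5/\sqrt[3]4$ at $\beta=0$.

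**Example 2: Uniform.** For separable uniform classes, Arjovsky et al. (2022) find no benefit from subsampling. With overlap and a flexible hypothesis class, the benefit is unbounded.

**Theorem 4.** Let $D^-$ be uniform on $[0,2]$ and $D^+$ uniform on $[1,3]$. Partition $[0,3]$ into cells of length $1/d$, where $m^\alpha\le d\le m^{1-\alpha}$, and let $\mathcal H$ contain all unions of cells. For any $n_\pm\ge m$, with probability at least $1-C/m$,

$$
\mathrm{err}_y(\hat f)=\frac14+\sqrt{\frac d{8\pi h}}\Big(\frac h{n_y}-1\Big)+O\Big(m^{-\alpha/15}\sqrt{d/m}\Big)\qquad\text{for both } y .
$$

If $m/n\to\beta<1$, then $\hat f_{\rm all}$ has excess error of order $\sqrt{d/m}$. That of $\hat f_{\rm sub}$ is smaller by a power of $m$.

**Example 3: A cliff.** Extra majority data can help if it carries $h$ past a sudden drop in the learning curve.

**Proposition 2.** For the distributions of Theorem 4 and $m/n\to0$, there are hypothesis classes satisfying every hypothesis of Theorem 2 except the second, for which the ratio in Theorem 2 tends to $0$.

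## 6. Related work

The closest work is that of Arjovsky et al. (2022). Its extension by Chaudhuri et al. (2023) treats groups and higher dimensions, still for linear max-margin classifiers on separable training data. Wallace et al. (2011) had earlier argued that imbalance displaces such separators. Sagawa et al. (2020) and Idrissi et al. (2021) document the strength of subsampling in experiments.

The idea that smaller groups have larger generalization gaps, and that this harms group DRO, is due to Sagawa et al. (2019). They propose adjustments of order $n_y^{-1/2}$, motivated by generalization bounds. In our setting, the two gaps of one trained model are instead in the ratio $1/n_+:1/n_-$.

Exact asymptotics under imbalance are known for linear classifiers with convex objectives on Gaussian mixtures (Kini et al., 2021; Lyu et al., 2025; Stromberg et al., 2025). The last of these shows that tuned weights can beat subsampling for the square loss. Results for nonparametric or general VC classes give rates of convergence. Chatterji et al. (2022) prove that subsampling is minimax optimal up to constants for Lipschitz densities, and Aghbalou et al. (2023) bound the balanced error. Such results cannot establish that less data is strictly better. We know of no earlier formula for the class errors that applies to general VC classes.

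Our tools have precedents. Smoothed maxima and Gaussian replacement appear in Chatterjee (2006) and Chernozhukov et al. (2016). Recovering properties of a minimizer from perturbed optimal values is used by Chatterjee (2014), van de Geer & Wainwright (2017) and Montanari & Saeed (2022). The exponent $2/3$ reflects the cube-root asymptotics of Kim & Pollard (1990). The new step is the use of (2) to reduce the noise of both classes to one process, whose amplitude we then vary one class at a time.

## 7. Conclusions

The harm from extra majority data is not confined to max-margin training, separable samples or particular tails. Under Assumption 1, the learner built for worst-class error obeys one law for every VC class. Under the hypotheses of Theorem 2, that law favors a balanced subsample.

The analysis has limits. It does not cover fixed dimension, where the $m^{-1/2}$ noise is not negligible, or hypothesis classes far from the optimal classifier. It concerns the zero-one loss, whose minimization is computationally hard in general. It also compares training sets for one learner, and does not claim that discarding examples is the best possible use of them. Corrections to (1) that exploit the law, and extensions to more than two classes, remain open.

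## References

Aghbalou, A., Portier, F., and Sabourin, A. Sharp error bounds for imbalanced classification: how many examples in the minority class? arXiv:2310.14826, 2023.

Arjovsky, M., Chaudhuri, K., and Lopez-Paz, D. Throwing away data improves worst-class error in imbalanced classification. arXiv:2205.11672, 2022.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chatterjee, S. A generalization of the Lindeberg principle. *Annals of Probability*, 2006.

Chatterjee, S. A new perspective on least squares under convex constraint. *Annals of Statistics*, 2014.

Chatterji, N. S., Haque, S., and Hashimoto, T. Undersampling is a minimax optimal robustness intervention in nonparametric classification. arXiv:2205.13094, 2022.

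Chaudhuri, K., Ahuja, K., Arjovsky, M., and Lopez-Paz, D. Why does throwing away data improve worst-group error? In *ICML*, 2023.

Chernozhukov, V., Chetverikov, D., and Kato, K. Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Processes and their Applications*, 2016.

Diana, E., Gill, W., Kearns, M., Kenthapadi, K., and Roth, A. Minimax group fairness: algorithms and experiments. In *AIES*, 2021.

Dudley, R. M. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*, 1967.

Haussler, D. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 1995.

Idrissi, B. Y., Arjovsky, M., Pezeshki, M., and Lopez-Paz, D. Simple data balancing achieves competitive worst-group-accuracy. arXiv:2110.14503, 2021.

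Kim, J. and Pollard, D. Cube root asymptotics. *Annals of Statistics*, 1990.

Kini, G. R., Paraskevas, O., Oymak, S., and Thrampoulidis, C. Label-imbalanced and group-sensitive classification under overparameterization. arXiv:2103.01550, 2021.

Lyu, J., Zhou, K., and Zhong, Y. A statistical theory of overfitting for imbalanced classification. arXiv:2502.11323, 2025.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Annals of Statistics*, 2006.

Montanari, A. and Saeed, B. Universality of empirical risk minimization. arXiv:2202.08832, 2022.

Sagawa, S., Koh, P. W., Hashimoto, T. B., and Liang, P. Distributionally robust neural networks for group shifts. arXiv:1911.08731, 2019.

Sagawa, S., Raghunathan, A., Koh, P. W., and Liang, P. An investigation of why overparameterization exacerbates spurious correlations. In *ICML*, 2020.

Stromberg, N., Thrampoulidis, C., and Sankar, L. Thumb on the scale: optimal loss weighting in last layer retraining. arXiv:2506.20025, 2025.

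Tsybakov, A. B. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

van de Geer, S. and Wainwright, M. J. On concentration for (regularized) empirical risk minimization. *Sankhyā A*, 2017.

Wallace, B. C., Small, K., Brodley, C. E., and Trikalinos, T. A. Class imbalance, redux. In *ICDM*, 2011.

## A. Proofs

We take $\zeta_0\le1/100$, so that $\delta\le1/10$. By (A3), both $k/m$ and $\sqrt{\log m/m}$ are at most $\zeta\epsilon$. In particular, an event of probability $C/m$ changes the expectation of an error rate by at most $C\zeta\epsilon$. Since $\|\cdot\|$ is convex and $\mathcal E$ is affine, (A1) extends to all of $\mathcal F$.

Let $f_0$ be the mixture of $f_1$ and $f_2$ with $B(f_0)=0$. Then $\mathcal E(f_0)\le\epsilon$, so $f_0\in\mathcal M$ and $|G(0)|\le\epsilon$.

**Proof. (Of Lemma 1)** The objective, $B$ and $\mathcal E$ are three affine functions of the mixture weights. By Carathéodory's theorem, all suprema over $\mathcal M$ may be restricted to mixtures of at most four hypotheses. So assume that $S$ consists of such mixtures.

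*Step 1: Discretization.* Replace each component $g$ by $\pi g$, and round the weights to multiples of $1/m$ that still sum to one. This maps $S$ onto a set $S^\circ$ with $\log|S^\circ|\le Ck$, and moves each classifier by at most $C/m$ in $\|\cdot\|$. By (A1),

$$
\mathcal E(f)\le C\epsilon\quad\text{and}\quad\|u_f\|\le C\epsilon^2m/k\qquad\text{for } f\in S^\circ. \tag{3}
$$

Since $s(a)\le C/\sqrt m$, Fact 1(b) and (c) show that $\mathbb E\Psi_S(a)$ and $G_S(s(a))$ each change by at most $Ck/m$.

*Step 2: Poisson sample sizes.* In $N_y(f)=y\big[n_y^{-1}\sum_{i\le n_y}u_f(X_i)-\int u_f\,dD^y\big]$, replace the number of summands by an independent Poisson variable of mean $n_y$. Because $|u_f|\le1$, the expected supremum changes by at most $C/\sqrt m$.

The vector $Y=(\sum_ya_yq_yN_y(f))_{f\in S^\circ}$ is now a compensated compound Poisson vector. Its jumps are $z=(y\,a_yq_yu_f(x)/n_y)_f$, arriving with intensity $n_yD^y(dx)$. Let $\Pi$ be the intensity measure of the jumps. We have $|z|_\infty\le4/m$ and, by (3),

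$$
\int|z_f|^3\,\Pi(dz)\le C\|u_f\|/m^2\le C\epsilon^2/(km). \tag{4}
$$

*Step 3: Gaussian replacement.* Let $Z$ be a centered Gaussian vector with the covariance of $Y$. Put $\lambda=k/(\zeta\epsilon)$, which is at most $m$, and

$$
F(x)=\lambda^{-1}\log\sum_{f\in S^\circ}e^{\lambda(x_f-\mathcal E(f))}.
$$

Then $F(x)$ is within $Ck/\lambda=C\zeta\epsilon$ of $\max_f(x_f-\mathcal E(f))$.

Let $Y_t$ be compensated compound Poisson with intensity $t\Pi$, independent of $Z$, and put $X_t=Y_t+\sqrt{1-t}\,Z$. The generators of the two parts give

$$
\frac d{dt}\mathbb EF(X_t)=\mathbb E\int\Big[F(X_t+z)-F(X_t)-\nabla F(X_t)^\top z-\tfrac12z^\top\nabla^2F(X_t)z\Big]\Pi(dz).
$$

Write $p(x)=\nabla F(x)$, which is a probability vector. The third derivative of $\tau\mapsto F(x+\tau z)$ is $\lambda^2$ times the third central moment of the entries of $z$ under $p(x+\tau z)$. For $\tau\in[0,1]$, we have $p_f(x+\tau z)\le e^{2\lambda|z|_\infty}p_f(x)\le e^8p_f(x)$. So the bracket is at most $C\lambda^2\sum_fp_f(X_t)|z_f|^3$ in absolute value. By (4) and (A3),

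$$
|\mathbb EF(Y)-\mathbb EF(Z)|\le\frac{C\lambda^2\epsilon^2}{km}=\frac{Ck}{\zeta^2m}\le C\zeta\epsilon .
$$

*Step 4: The common noise.* The covariance of $Z$ is $\sum_y(a_y^2q_y/n_y)\int u_fu_{f'}\,d(\nu+\rho_y)$. Hence $Z$ has the law of $s(a)W(u_f)+Z'_f$ for an independent centered Gaussian vector $Z'$. By (2) and (3), $\operatorname{Var}Z'_f\le C\epsilon/m$. Therefore $\mathbb E\max_f|Z'_f|\le C\sqrt{\epsilon k/m}\le C\zeta\epsilon$.

Together, the four steps give $|\mathbb E\Psi_S(a)-G_S(s(a))|\le C\zeta\epsilon$. Changing one example of class $y$ changes $\Psi_S(a)$ by at most $4/n_y$. McDiarmid's inequality puts $\Psi_S(a)$ within $C\sqrt{\log m/m}$ of its mean with probability $1-1/m$. This proves the first claim.

Finally, (3) and Fact 1(c) give $\mathbb E\sup_{\mathcal M}W(u_f)\le C\epsilon\sqrt m$. So $|G(s)|\le C\epsilon$ for $s\le8/\sqrt m$, and convexity gives $\Gamma(s)\le G(2s)-G(s)$. ∎

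Write $N=q_+N_++q_-N_-$ and $\mathbf 1=(1,1)$. The next lemma replaces the min-max problem (1) by a maximization over the fixed set $\mathcal M$.

**Lemma 2.** Let Assumption 1 hold and $n_\pm\ge m/2$. With probability at least $1-C/m$, there is $\tilde f\in\mathcal M$ such that, for both $y$:

(i) $|\widehat{\mathrm{err}}_y(\hat f)-(v^*-\Psi(\mathbf 1))|\le C\zeta\epsilon$;

(ii) $|\mathrm{err}_y(\hat f)-\widehat{\mathrm{err}}_y(\hat f)-N_y(\tilde f)|\le C\zeta\epsilon$;

(iii) $N(\tilde f)-\mathcal E(\tilde f)\ge\Psi(\mathbf 1)-C\zeta\epsilon$.

Also, $|v_{\mathcal H}-(v^*-G(0))|\le C\zeta\epsilon$.

**Proof.** Put $\xi_y=\mathrm{err}_y(f^*)-\widehat{\mathrm{err}}_y(f^*)$, so that $\mathrm{err}_y-\widehat{\mathrm{err}}_y=N_y+\xi_y$. We work on an event of probability $1-C/m$ on which three things hold:

- Fact 1(b) holds for both classes.
- $|\xi_y|\le C\zeta\epsilon$, by Hoeffding's inequality.
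- $|N_y(g)|\le C\sqrt{\|u_g\|k/m}+Ck/m$ for all $g\in\mathcal H_0$, by Bernstein's inequality and a union bound.

Apply (A1) on $\mathcal H_0$, pass to $\mathcal H$ by Fact 1(b), and pass to mixtures by concavity. This gives

$$
|N_y(f)|\le C\sqrt{\epsilon(\epsilon+\mathcal E(f))}\qquad\text{for all } f\in\mathcal F. \tag{5}
$$

We also have

$$
\hat R(f)=v^*+\mathcal E(f)-N(f)+O(\zeta\epsilon). \tag{6}
$$

Since $\mathrm{err}_+=R+q_-B$ and $\mathrm{err}_-=R-q_+B$, we have $\mathrm{wce}\ge R+\min(q_+,q_-)|B|$, and $\mathrm{wce}=R$ when $B=0$. The same relations hold with hats.

*Localization.* By (5), $\widehat{\mathrm{wce}}(\hat f)\le\widehat{\mathrm{wce}}(f_0)+\zeta\epsilon\le v^*+C\epsilon$. Then (5) and (6) give $\mathcal E(\hat f)\le C\epsilon+C\sqrt{\epsilon(\epsilon+\mathcal E(\hat f))}$. Hence $\mathcal E(\hat f)\le\Lambda\epsilon$ for a constant $\Lambda\ge1$, which we now fix. It follows that $\hat R(\hat f)\ge v^*-C\epsilon$, so $|\hat B(\hat f)|\le C\epsilon$ and $|B(\hat f)|\le C\epsilon$.

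*Rebalancing.* Let $\mathcal E(f)\le\Lambda\epsilon$ and $|B(f)|\le C\epsilon$. By (5), $|\hat B(f)|\le C\epsilon$. For small $\zeta_0$, (A2) and (5) give $\hat B(f_1)\ge\epsilon/(2\zeta)$ and $\hat B(f_2)\le-\epsilon/(2\zeta)$.

We can therefore mix $f$ with $f_1$ or $f_2$, with weight at most $C\zeta$, so as to make $B$ vanish. We can do the same to make $\hat B$ vanish. Either operation changes $\mathcal E$, $N_\pm$ and $\hat R$ by at most $C\zeta\epsilon$, and keeps $\mathcal E\le\Lambda\epsilon$.

*Conclusion.* Rebalancing to $\hat B=0$ and using the near-optimality of $\hat f$ gives

$$
\widehat{\mathrm{wce}}(\hat f)\le\hat R(f)+C\zeta\epsilon\qquad\text{for all } f\in\mathcal M\cup\{\hat f\}.
$$

Taking $f=\hat f$ shows that $|\hat B(\hat f)|\le C\zeta\epsilon$. So both training errors are within $C\zeta\epsilon$ of $\hat R(\hat f)$. Taking the infimum over $\mathcal M$ shows that $\hat R(\hat f)\le v^*-\Psi(\mathbf 1)+C\zeta\epsilon$.

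Let $\tilde f\in\mathcal M$ be obtained by rebalancing $\hat f$ to $B=0$. This gives (ii), and

$$
v^*-\Psi(\mathbf 1)-C\zeta\epsilon\le\hat R(\tilde f)\le\hat R(\hat f)+C\zeta\epsilon .
$$

Claims (i) and (iii) follow from these bounds and (6).

For the last claim, $v^*-G(0)=\inf_{\mathcal M}\mathrm{wce}\ge v_{\mathcal H}$. Conversely, any $f\in\mathcal F$ with $\mathrm{wce}(f)\le v^*+\epsilon$, such as $f_0$, has $\mathcal E(f)\le\epsilon$ and $|B(f)|\le C\epsilon$. Rebalancing it to $B=0$ uses only (A2), and gives $v^*-G(0)\le\mathrm{wce}(f)+C\zeta\epsilon$. ∎

**Proof. (Of Proposition 1)** Since $s(\mathbf 1)=s$, the claims on training errors and on $v_{\mathcal H}$ follow from Lemmas 1 and 2.

Fix $y$, and let $a^\pm$ have $y$-th coordinate $1\pm\delta$ and other coordinate $1$. Put $\omega=q_yh/n_y\le1$ and

$$
s_\pm=s(a^\pm)=s\sqrt{1+\omega(\pm2\delta+\delta^2)} .
$$

Using $\tilde f$ as a competitor in $\Psi(a^\pm)$, Lemma 2(iii) and Lemma 1 give

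$$
\pm\delta q_yN_y(\tilde f)\le\Psi(a^\pm)-\Psi(\mathbf 1)+C\zeta\epsilon\le G(s_\pm)-G(s)+C\zeta\epsilon. \tag{7}
$$

We have $(1-\delta)s\le s_-\le s\le s_+\le(1+\delta)s$. The inequality $\sqrt{1+x}\le1+x/2$ gives $s_+-s\le\omega\delta(1+\delta)s$ and $s-s_-\ge\omega\delta(1-\delta)s$. Since $G$ is convex and nondecreasing,

$$
G(s_+)-G(s)\le\omega\delta\,\Gamma((1+\delta)s),\qquad G(s)-G(s_-)\ge\omega\delta\,\Gamma((1-\delta)s).
$$

Substitute these into (7) and divide by $\delta q_y$. Since $\zeta/\delta=\delta$, Lemma 2(ii) completes the proof. ∎

**Proof. (Of Theorem 1)** Apply Proposition 1 with $n_+=n_-=j$, for an integer $j\ge m/2$, and take expectations. With $s_j=j^{-1/2}$,

$$
|\mathrm{train}(j)-(v^*-G(s_j))|\le C\zeta\epsilon,
$$
$$
\Gamma((1-\delta)s_j)-C\delta\epsilon\le\mathrm{gap}(j)\le\Gamma((1+\delta)s_j)+C\delta\epsilon. \tag{8}
$$

Let $s=h^{-1/2}$. Rounding $h$ up changes $G(s)$ by at most $\Gamma(s)/h$, so $\mathrm{train}(h)=v^*-G(s)+O(\zeta\epsilon)$.

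For $j=\lceil(1+5\delta)h\rceil$, we have $(1+\delta)s_j\le(1-\delta)s$. For $j=\lceil(1-5\delta)h\rceil$, we have $m/2\le j\le(1-4\delta)h$, because $\delta h\ge1$. In that case $(1-\delta)s_j\ge(1+\delta)s$. Since $\Gamma$ is nondecreasing, (8) gives

$$
\mathrm{gap}((1+5\delta)h)\le\Gamma((1-\delta)s)+C\delta\epsilon,\qquad
\mathrm{gap}((1-5\delta)h)\ge\Gamma((1+\delta)s)-C\delta\epsilon .
$$

Insert these into Proposition 1, noting that $h/n_y\le1/q_y$. ∎

**Proof. (Of Theorem 2)** Put $\bar G=G-G(0)$ and $X=\Gamma-\bar G$. By convexity, $X\ge0$. The function $X$ is also nondecreasing, since $X(s')-X(s)\ge s(G'(s')-G'(s))$ for $s<s'$. Almost everywhere we have $(\bar G(s)/s)'=X(s)/s^2$, and therefore

$$
\bar G(s)\ge s\int_0^s\frac{X(\sigma)}{\sigma^2}\,d\sigma=\frac12\int_1^\infty X(s/\sqrt\tau)\,\frac{d\tau}{\sqrt\tau}. \tag{9}
$$

By Lemma 1, multiplying $s\le2/\sqrt m$ by $1\pm\delta$ changes $G(s)$ by at most $C\delta\epsilon$. Proposition 1 therefore gives

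$$
e(j)\le X\big((1+\delta)/\sqrt j\big)+C\delta\epsilon\qquad\text{for integers } j\ge m. \tag{10}
$$

For any sizes $n_\pm\ge m/2$, put $b=h/\min(n_+,n_-)\ge1$ and $s'=(1-\delta)/\sqrt h$. Applied to the smaller class, Proposition 1 also gives

$$
\mathbb E\,\mathrm{wce}(\hat f)-v_{\mathcal H}\ge b\,X(s')+(b-1)\,\bar G(s')-C\delta\epsilon. \tag{11}
$$

By (10), $e(m)\le C\epsilon$, so the first hypothesis implies $\delta\to0$. Fix $t\ge1$, apply (10) with $j=\lceil t'm\rceil$ for $t'>t$, and then let $t'\downarrow t$. The two hypotheses give the first bound below. The second follows from the first by (9) and Fatou's lemma:

$$
\liminf\frac{X((tm)^{-1/2})}{e(m)}\ge t^{-\gamma},\qquad
\liminf\frac{\bar G((tm)^{-1/2})}{e(m)}\ge\frac{t^{-\gamma}}{2\gamma-1}. \tag{12}
$$

Now take any sizes allowed in the theorem. The ratio $h/m$ is bounded, so consider a subsequence along which $h/m\to r'$.

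If $r'<1$, then eventually $s'\ge m^{-1/2}$. By (11) and (12), the lower limit of the ratio is at least $1$.

If $r'\ge1$, then $b\ge h/m$, and for each $t>r'$ we eventually have $s'\ge(tm)^{-1/2}$. Letting $t\downarrow r'$, the lower limit is at least

$$
r'^{-\gamma}\Big(r'+\frac{r'-1}{2\gamma-1}\Big)=\kappa_\gamma(r').
$$

This expression is nonincreasing in $\gamma$, so it is at least $\kappa_1(r')=2-1/r'\ge1$. For $\hat f_{\rm all}$ we have $r'=r$, and $2-1/r=1+q(1-\beta)$. ∎

## B. Proofs for Gaussian Distribution

**Proof. (Of Theorem 3)** Halfspaces are invariant under linear changes of coordinates, so take $\Sigma=I$ and $\mu=(\Delta,0,\dots,0)$. Write $x=(x_1,z)$, and let $\varphi$ and $Q$ be the standard normal density and upper tail.

Then $f^*=\mathbb 1\{x_1>0\}$ and $v^*=Q(\Delta)$. Under $\nu$, the vector $z$ is standard normal and the density in $x_1$ is $\frac12\varphi(|x_1|+\Delta)$. Moreover, $\rho_++\rho_-=\frac12\tanh(\Delta|x_1|)\,(D^++D^-)$.

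*The assumption.* Here $k=(d+1)\log m$. Take $\epsilon=C_1(k/m)^{2/3}$ with $C_1$ large, and $\zeta=m^{-\alpha/10}$.

Splitting at $|x_1|=\sqrt\epsilon$ gives $\|g-f^*\|\le C(\epsilon+\mathcal E(g))/\sqrt\epsilon$, which implies (A1). The thresholds $x_1=\pm c\sqrt\epsilon$, for a small constant $c$, have $\mathcal E\le\epsilon$ and values of $B$ of opposite signs and of order $\sqrt\epsilon$. Since $\sqrt\epsilon=o(\zeta)$, they give (A2). The range of $d$ gives (A3), and also $\delta\epsilon=o((d/m)^{2/3})$.

*Local geometry.* Let $g_{\theta,b}=\mathbb 1\{x_1+\theta^\top z+b>0\}$. Then

$$
\mathrm{err}_y(g_{\theta,b})=Q\Big(\frac{\Delta+yb}{\sqrt{1+|\theta|^2}}\Big).
$$

So $\mathcal E(g_{\theta,b})$ is even in $b$ and nondecreasing in $|b|$. At $b=0$ we have $B=0$, and $\mathcal E$ is nondecreasing in $|\theta|$, with

$$
\mathcal E(g_{\theta,0})=c_1|\theta|^2(1+O(|\theta|^2)),\qquad c_1=\Delta\varphi(\Delta)/2 .
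$$

Halfspaces whose normal vector has nonpositive first coordinate have $R\ge1/2$. Call a halfspace *near* if it equals some $g_{\theta,b}$ with $|\theta|\le\zeta$ and $|b|\le1$. All others have $\mathcal E\ge c\zeta^2$.

Put $c_2=\varphi(\Delta)/\sqrt{2\pi}$. The density $\frac12\varphi(|x_1|+\Delta)$ lies between $\frac12\varphi(\Delta)(1-C|x_1|)$ and $\frac12\varphi(\Delta)$. Integrate it between the two boundaries, and use Cauchy–Schwarz for the lower bound. This gives

$$
\nu(g_{\theta,b}\ne g_{\theta',b})\le c_2|\theta-\theta'|,\qquad
\nu(g_{\theta,0}\ne g_{\theta',0})\ge c_2(1-C\zeta)|\theta-\theta'|, \tag{13}
$$

where the second inequality holds for $|\theta|,|\theta'|\le\zeta$.

Let $L$ be Lévy's Brownian motion on $\mathbb R^{d-1}$, with $L(0)=0$ and $\mathbb E(L(\theta)-L(\theta'))^2=|\theta-\theta'|$. Put $w=\mathbb E\sup_{|\theta|\le1}L(\theta)$. Sudakov's and Dudley's inequalities show that $w$ is of order $\sqrt d$. By scaling, the expected supremum over $|\theta|\le t$ is $w\sqrt t$. Define $K$ through the identity

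$$
\max_{t\ge0}\big(sw\sqrt{c_2t}-c_1t^2\big)=3Ks^{4/3}.
$$

Then $K$ is of order $d^{2/3}$. For $s\le4/\sqrt m$, the maximizer $t_s$ is at most $C(d/m)^{1/3}\le\zeta$, and $Ks^{4/3}\le C\epsilon$.

*Lower bound on $G$.* Let $S=\{g_{\theta,0}:|\theta|\le t_s\}$. Its members have $\mathcal E\le C(d/m)^{2/3}\le\epsilon$, so $S\subseteq\mathcal M$. By (13) and Fact 2(a),

$$
G(s)\ge G_S(s)\ge3Ks^{4/3}-C\zeta\epsilon. \tag{14}
$$

*Upper bound on $G$.* The objective is affine, so $G(s)\le G_{\mathcal H}(s)$. For near halfspaces, round $b$ to a multiple of $1/m$. By Fact 1(c), this costs at most $Ck/m$.

Divide the near halfspaces into at most $Cm^2$ groups, according to $b$ and $t=(\lfloor m|\theta|\rfloor+1)/m$. By (13) and Fact 2(a), the expected supremum in each group is at most

$$
sw\sqrt{c_2t}-c_1(1-C\zeta)t^2+C/m\le3Ks^{4/3}+C\zeta\epsilon .
$$

The remaining halfspaces form one more group, with expected supremum at most $Cs\sqrt d-c\zeta^2\le0$. Combining the groups by Fact 2(b) costs $Cs\sqrt{\log m}\le C\zeta\epsilon$. Hence

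$$
G(s)=3Ks^{4/3}+O(\zeta\epsilon)\qquad\text{for } s\le4/\sqrt m. \tag{15}
$$

Convexity places $\Gamma(s)$ between $(G(s)-G((1-\delta)s))/\delta$ and $(G((1+\delta)s)-G(s))/\delta$. So $\Gamma(s)=4Ks^{4/3}+O(\delta\epsilon)$ for $s\le2/\sqrt m$. Proposition 1 now gives the formula for the errors, and the limit of the ratio follows.

*Single halfspaces.* Take $s=h^{-1/2}$. By (14), (15) and Lemma 1, we have $\Psi_S(\mathbf 1)\ge\Psi(\mathbf 1)-C\zeta\epsilon$ with probability $1-C/m$. By (6) and Lemma 2(i), some $g_{\theta,0}\in S$ then satisfies

$$
\hat R(g_{\theta,0})\le\inf_{\mathcal F}\widehat{\mathrm{wce}}+C\zeta\epsilon .
$$

Move its intercept within $|b|\le C_2\epsilon$. This changes $\mathcal E$ by $O(\epsilon^2)$. It sweeps a slab of probability $O(\epsilon)$, so by Fact 1(b) it changes each $N_y$ by $O(\sqrt{\epsilon k/m})$. Since $\epsilon\le\zeta$, the total change in $\hat R$ is $O(\zeta\epsilon)$.

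On this interval, $B(g_{\theta,b})=-(2\varphi(\Delta)+o(1))\,b$. By (5), $|\hat B-B|\le C\epsilon$ there, with $C$ independent of $C_2$ for large $m$. So $\hat B$ changes sign on the interval when $C_2$ is large. Almost surely no hyperplane contains more than $d$ training points, so the jumps of $\hat B$ are at most $d/m$. Some $b$ therefore has $|\hat B(g_{\theta,b})|\le d/m\le\zeta\epsilon$.

Thus, with probability $1-C/m$, the best single halfspace is within $C\zeta\epsilon$ of the minimum in (1). Assumption 1 remains true with $C\zeta$ in place of $\zeta$, and $G$ is unchanged. Proposition 1 therefore applies to this halfspace as well. ∎

## C. Proofs for Uniform Distribution

**Proof. (Of Theorem 4)** The classifier $f^*$ takes the values $0$, $\frac12$ and $1$ on the three unit intervals, and $v^*=1/4$. The measure $\nu$ is one quarter of Lebesgue measure on $[1,2]$.

Here $k=3d\log m$. Take $\epsilon=\sqrt{2k/m}$ and $\zeta=m^{-\alpha/7}$, which satisfy (A1) and (A3). Let $f_1$ and $f_2$ agree with $f^*$ outside $[1,2]$, and equal $0$ and $1$ respectively on $[1,2]$. They have $\mathcal E=0$ and $B=\pm1/2$, which gives (A2).

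If $f$ takes the values $p_1,\dots,p_d$ on the cells of $[1,2]$, then $W(u_f)=\sum_i(p_i-\frac12)W_i$, where the $W_i$ are independent $\mathcal N(0,1/(4d))$ variables. Therefore

$$
G(s)\le\frac s2\sum_i\mathbb E|W_i|=As,\qquad A=\sqrt{d/(8\pi)} .
$$

Conversely, let $\sigma_i$ be the sign of $W_i$, and let $\bar\sigma$ be the average of these signs. Let $f$ agree with $f^*$ outside $[1,2]$ and have

$$
p_i=\frac12+\frac{\sigma_i-\bar\sigma}{2(1+|\bar\sigma|)} . \tag{16}
$$

Then $B(f)=\mathcal E(f)=0$ and $W(u_f)\ge\frac12(1-2|\bar\sigma|)\sum_i|W_i|$. Signs are independent of magnitudes and $\mathbb E|\bar\sigma|\le d^{-1/2}$, so $G(s)\ge As-Cs$.

Hence $G(s)=As+O(\zeta\epsilon)$ for $s\le4/\sqrt m$. As before, convexity gives $\Gamma(s)=As+O(\delta\epsilon)$ for $s\le2/\sqrt m$. Proposition 1 finishes the proof, because $\delta\epsilon\le m^{-\alpha/15}\sqrt{d/m}$ for large $m$. ∎

**Proof. (Of Proposition 2)** Keep the notation and the range of $d$ above, and put $\tau=A/\sqrt{1.5m}$. Let $\mathcal H$ contain $f_1$, $f_2$ and a second family of $2^d$ hypotheses. These are arbitrary on the cells of $[1,2]$. Outside $[1,2]$ they agree with $f^*$, except that they take the opposite label on $[0,2\tau]\cup[3-2\tau,3]$.

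Each member of the second family has $\mathcal E=\tau$. The VC dimension is $d$ or $d+1$. Assumption 1 holds as before, with $\epsilon=\sqrt{2k/m}\ge\tau$, and $v_{\mathcal H}=1/4$.

The supremum defining $G(s)$ is at most the larger of $\frac s2|\sum_iW_i|$ and $\frac s2\sum_i|W_i|-\tau$. Both sums have variance at most $1/4$. For lower bounds, use $f^*=(f_1+f_2)/2$ and the mixture (16) taken within the second family. We obtain

$$
G(s)=\max(0,\,As-\tau)+O(\zeta\epsilon).
$$

For $\hat f_{\rm sub}$, the point $s=m^{-1/2}$ lies above the kink by a constant factor. There $\Gamma(s)=As+O(\delta\epsilon)$, and Proposition 1 gives $e(m)=\tau+O(\delta\epsilon)$. Since $\delta\epsilon=o(\tau)$, the first hypothesis of Theorem 2 holds.

For $\hat f_{\rm all}$ we have $h/m\to2$, so $s$ lies below the kink by a constant factor. There both $G$ and $\Gamma$ are $O(\delta\epsilon)$, and so is the excess error. The ratio therefore tends to $0$. The same calculation gives $e(2m)/e(m)\to0$, so the second hypothesis fails. ∎
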